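# A Leverage-Balanced Interior-Point Method with Low-Rank Updates for Sparse SDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized high-accuracy method for semidefinite programs (SDPs) with sparse constraints and an arbitrary cost matrix. Let $n$ be the matrix order, let the $m$ linearly independent constraint matrices have $s$ nonzeros in total, and put $N=\max\{n,m\}$. Given a strictly feasible dual point and a bound on the dual feasible set, the method uses $\sqrt n\,(s^2+N^{2.122})$ real arithmetic operations, up to logarithmic factors. The classical interior-point bound is $\sqrt n\,(s^2+N^{2.372})$. A bound on a primal–dual optimal pair can replace both assumptions if approximate feasibility is allowed. For the Max-Cut relaxation of any weighted graph, the exponent falls from $2.872$ to $2.622$.

The method adds a small term to the logarithmic barrier that limits the leverage of every direction of the slack matrix. The Newton metric then changes slowly enough for low-rank updates. The added weights have numerical rank $O(\sqrt N)$, so the gradient can be estimated with thin matrix products.

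## 1 Introduction

The subject of this paper is the pair

$$
\textbf{(P)}\ \ \min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\},
\qquad
\textbf{(D)}\ \ \max\{b^\top y:S(y):=C-\mathcal A^*y\succeq0\}.
$$

Here $C,A_1,\dots,A_m\in\mathbb S^n$, $(\mathcal AX)_i=\langle A_i,X\rangle$, and $\mathcal A^*y=\sum_iy_iA_i$. Products of PSD cones correspond to block-diagonal data. In graph and moment relaxations, each $A_i$ typically has only a few nonzeros.

Interior-point methods solve this pair in $O(\sqrt n\log(1/\varepsilon))$ iterations [1]. With $s$ constraint nonzeros, the Newton matrix can be assembled from the inverse slack in $O(s^2)$ operations [2]. Both matrices are nevertheless dense in general, and each iteration factors both. Up to logarithms, the cost is

$$
\sqrt n\,(s^2+n^\omega+m^\omega),\tag{1}
$$

where $\omega$ is the exponent of matrix multiplication. For Max-Cut, this is $n^{\omega+1/2}$.

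Low-rank solvers avoid these factorizations. The CARDAL solver of Li, Liu, Ge and Ye [3] works entirely with thin matrix products. Its analysis certifies widths near the Barvinok–Pataki scale $\sqrt{2m}$ for generic or smoothed costs, but gives no polynomial iteration bound.

Most worst-case improvements concern other regimes. Cutting-plane methods cost $m(s+m^2+n^\omega)$ [4, 5]. The method of [6] costs $\sqrt n(mn^2+m^\omega+n^\omega)$ for dense data, and a recent preprint [7] goes below the resulting $n^{3.5}$. Low-rank maintenance of the Newton matrix has succeeded when $m$ is much larger than $n$ [8, 9]. Song and Zhang [10] develop a matrix Lee–Sidford barrier, with a method that reuses slack factorizations when $m^4\le n$. We know of no earlier high-accuracy bound below $n^{\omega+1/2}$ for Max-Cut on general graphs.

An obstacle is identified in [6, Section 1.2.4]: the slack changes slowly, but the Newton matrix need not. For example, take $A_i=e_1e_i^\top+e_ie_1^\top$ for $2\le i\le n$. Doubling the first diagonal entry of $S=I$ halves the entire Newton matrix of these constraints. This raises the following question.

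> *Can a sparse SDP solver keep the interior-point iteration bound while replacing most of its factorizations by thin products?*

**Contributions.** We answer this question affirmatively. To cover sparse and low-rank constraints together, assume that

$$
A_i=U\bar A_iU^\top,\qquad U\in\mathbb R^{n\times n'},\qquad 2\le N:=\max\{n,n',m\}\le n^2,\tag{2}
$$

where the symmetric matrices $\bar A_i$ have $s$ nonzeros in total and the $A_i$ are linearly independent. Sparse constraints correspond to $U=I$, in which case $N\le n^2$ is automatic.

Let $\omega(x)$ be the exponent of multiplying an $N\times N$ matrix by an $N\times N^x$ matrix, and set

$$
\nu:=\max\{\omega-\tfrac14,\ \omega(\tfrac12)\}.
$$

The bounds $\omega<2.372$ and $\omega(\frac12)<2.05$ [11] give $\nu<2.122$. Since $\omega(\frac12)\le1+\omega/2$, we have $\nu<\omega$ whenever $\omega>2$.

We count real arithmetic operations, including square roots and Gaussian samples. Let $\operatorname{wid}(a)$ be the maximum minus the minimum of $a^\top y$ over the dual feasible set.

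**Theorem 1 (Sparse SDP complexity).** *Assume (2) and $b\neq0$. Suppose we are given $y_0$ and $\kappa\ge2$ such that $S(y_0)\succ0$ and $S(y)\preceq\kappa S(y_0)$ for every dual feasible $y$. For $\varepsilon,p\in(0,\frac12]$, a randomized algorithm returns, with probability at least $1-p$, feasible $X$ and $y$ with*

$$
\langle C,X\rangle-b^\top y\le\varepsilon\operatorname{wid}(b).
$$

*Its operation count is*

$$
\widetilde O\!\left(\sqrt n\,\bigl(s^2+N^{\nu+o(1)}\bigr)\log(\kappa/\varepsilon)\right),
$$

*where $\widetilde O$ hides powers of $\log(N\log(\kappa/\varepsilon)/p)$.*

**Corollary 1 (No starting point).** *Assume (2). Suppose there is an optimal pair with zero gap, and that a given $\varrho\ge2$ bounds $\operatorname{tr}X^\star$, $\operatorname{tr}S(y^\star)$ and $\|C\|$. With the same success probability and operation count, with $\kappa$ replaced by $n\varrho$, one can find $X,y$ such that*

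$$
\mathcal AX=b,\qquad X\succeq-\varepsilon I,\qquad S(y)\succeq-\varepsilon I,
$$

*and both objective values are within $\varepsilon$ of the optimum.*

For Max-Cut, $m=s=n$ and $\varrho=2n\max\{1,\|C\|\}$ is valid, which gives the exponent $2.622$. With schoolbook multiplication, the same algorithm has exponent $3.25$, against $3.5$ for (1).

The proof has two main components.

- *A barrier with a slowly changing metric.* We make the Newton metric an optimization variable. It then moves by $O(N^{1/4})$ per step in relative Frobenius norm, whereas the example above moves by order $\sqrt n$.
- *A thin-product implementation.* An inverse slack with relative error about $N^{-1/4}$, together with $\widetilde O(\sqrt N)$ random probes, determines the gradient accurately enough.

Several underlying ideas are not new. Controlling leverage through the barrier goes back to the volumetric barrier [1, 12, 13] and to Lee and Sidford [14], with [10] the closest matrix analogue. Frobenius stability of a Hessian is the strong self-concordance of [15]. Low-rank slack maintenance appears in [6], and dyadic update schedules appear in [16]. Our update of the metric is the natural-gradient update of a Gaussian precision matrix [17]. The new ingredient is a barrier in which the leverage term is strong enough to stabilize the metric and weak enough to be evaluated approximately.

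**Organization.** Section 2 develops the barrier. Section 3 presents the algorithm and its convergence guarantees. Section 4 gives the implementation and proves the two results above. Section 5 concludes, and Appendix A contains the longer proofs.

## 2 Theoretical Foundations

### 2.1 The leverage-balanced barrier

Fix a sufficiently large absolute constant $C_0$ and set

$$
\ell=\lceil C_0\log(N\log(\kappa/\varepsilon)/p)\rceil,\qquad
c=\ell^8,\qquad \eta=h=\ell^{-4},\qquad \delta=\ell^{-11}N^{-1/4}.
$$

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute and independent of $C_0$. An unlabelled matrix norm is the operator norm. For positive definite matrices, define the metric

$$
d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|.
$$

Its balls are intervals in the PSD order and hence convex.

We use two bilinear maps, each monotone in its PSD arguments:

$$
\mathcal G(P,Y)=\bigl[\operatorname{tr}(A_iPA_jY)\bigr]_{i,j},
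\qquad
\Lambda(Q,P)=\sum_{i,j}Q_{ij}A_iPA_j .
$$

The variables are $y$, with $S=S(y)\succ0$, and an $m\times m$ matrix $Q\succ0$. The parameters are an objective $a\in\mathbb R^m$, a scalar $\gamma\in[N^{-1},N^{-1/2}]$, and an $n\times n$ matrix $P\succ0$ that approximates $S^{-1}$. With $\Lambda=\Lambda(Q,P)$, put

$$
\Theta=S^{-1/2}\Lambda S^{-1/2},\qquad Z=\exp(\Theta-\ell I),
$$

and define

$$
\Phi(y,Q)=-a^\top y-c\log\det S+\operatorname{tr}Z+\operatorname{tr}(P\Lambda)-\gamma\log\det Q.\tag{3}
$$

The matrix $\Theta$ measures the leverage of each slack direction. The term $\operatorname{tr}Z$ is negligible until an eigenvalue of $\Theta$ approaches $\ell$.

The derivatives of $\Phi$ involve

$$
\begin{gathered}
V=cI+\Theta Z,\qquad g=\mathcal A(S^{-1/2}VS^{-1/2})-a,\qquad D_u=S^{-1/2}(\mathcal A^*u)S^{-1/2},\\
Y=P+S^{-1/2}ZS^{-1/2},\qquad G=\mathcal G(P,Y),\\
H=\gamma Q^{-1},\qquad E=H^{-1/2}GH^{-1/2}-I .
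\end{gathered}
$$

For a fixed $m\times m$ matrix $K\succ0$, give the $(y,Q)$-space the Riemannian metric

$$
\|(u,\Gamma)\|^2=\|u\|_K^2+\gamma\|\Gamma\|_F^2,
\qquad u=\dot y,\quad\Gamma=Q^{-1/2}\dot QQ^{-1/2},
$$

where $\|u\|_K^2=u^\top Ku$. Its geodesics are $\tau\mapsto(y+\tau u,\ Q^{1/2}e^{\tau\Gamma}Q^{1/2})$. The derivative of $\Phi$ along such a curve is $g^\top u+\gamma\operatorname{tr}(E\Gamma)$, so

$$
\operatorname{grad}\Phi=(K^{-1}g,\ E).
$$

### 2.2 Regular states and curvature

**Definition 1 (Regular state).** A state $(y,Q,P,K)$ is *regular* if

$$
d(P,S^{-1})\le1,\qquad d(H,G)\le1,\qquad d\bigl(K,\ H+c\,\mathcal G(P,P)\bigr)\le1.
$$

**Lemma 1 (Size of the weights).** *At a regular state, the following hold.*

1. *$\operatorname{tr}\Theta$, $\operatorname{tr}Z$ and $\operatorname{tr}(\Theta Z)$ are $O(\sqrt N)$, and $\|\Theta\|\le2\ell$.*
2. *$\|u\|_K^2\asymp\operatorname{tr}((cI+Z)D_u^2)$, and $\frac12(cI+Z)\preceq V\preceq2\ell(cI+Z)$.*
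3. *The PSD matrix $T=\sum_{i,j}Q_{ij}P^{1/2}A_iS^{-1/2}ZS^{-1/2}A_jP^{1/2}$ has trace $O(\sqrt N)$ and norm $O(1)$.*

*Proof.* Regularity gives

$$
\operatorname{tr}(P\Lambda)+\operatorname{tr}(\Theta Z)=\operatorname{tr}(QG)\le e\gamma m\le e\sqrt N
$$

and $\operatorname{tr}\Theta\le e\operatorname{tr}(P\Lambda)$. An eigenvalue of $\Theta$ above $2\ell$ would contribute more than $e^\ell$ to $\operatorname{tr}(\Theta Z)$, which is impossible. Eigenvalues below $1$ contribute at most $ne^{1-\ell}$ to $\operatorname{tr}Z$, and the others contribute at most $\operatorname{tr}(\Theta Z)$. This proves part 1.

Replacing $P$ by $S^{-1}$ in the arguments of $\mathcal G$ costs a constant factor. Thus $u^\top Gu\asymp\operatorname{tr}((I+Z)D_u^2)$ and $u^\top\mathcal G(P,P)u\asymp\|D_u\|_F^2$. The bounds on $V$ follow eigenvalue by eigenvalue. This proves part 2.

For part 3, note that $\operatorname{tr}T=\operatorname{tr}(\Theta Z)$. Given unit vectors $v,z$, let $w_i=v^\top S^{-1/2}A_iP^{1/2}z$. Then $(w^\top u)^2\lesssim\|D_u\|_F^2\lesssim u^\top Hu$ for all $u$, so $w^\top Qw\lesssim\gamma$. Summing over an eigenbasis $v$ of $Z$, weighted by the eigenvalues, gives $z^\top Tz\lesssim\gamma\operatorname{tr}Z=O(1)$. ∎

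Part 3 is the reason for the restriction $\gamma\le N^{-1/2}$. For a velocity $\Delta=P^{-1/2}\dot PP^{-1/2}$ of the parameter $P$, write

$$
|\Delta|=\min\{\|\Delta\|_F,\ N^{1/4}\|\Delta\|\}.
$$

**Proposition 1 (Curvature and sensitivity).** *At a regular state, let $\sigma=(u,\Gamma)$ be a tangent vector and let $\Delta$ be a velocity of $P$.*

1. *The Riemannian Hessian satisfies $\ell^{-1}\|\sigma\|^2\lesssim\operatorname{Hess}\Phi[\sigma,\sigma]\lesssim\ell^2\|\sigma\|^2$.*
2. *If only $P$ moves, then $\operatorname{grad}\Phi$ moves with speed $O(\ell^{3/2}|\Delta|)$.*
3. *Under the joint motion, $\|G^{-1/2}\dot GG^{-1/2}\|\lesssim\ell(\|\sigma\|+|\Delta|)$.*

## 3 Algorithm and Convergence Guarantees

### 3.1 Recentering

The algorithm stores $H$ and never forms $Q$. We call $(\tilde u,\widetilde G)$, with $\widetilde G$ symmetric, an *admissible estimate* if $\widetilde E=H^{-1/2}\widetilde GH^{-1/2}-I$ satisfies

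$$
\|\tilde u-K^{-1}g\|_K+\sqrt\gamma\,\|\widetilde E-E\|_F+\|\widetilde E-E\|\le\ell^{-8}.\tag{4}
$$

Section 4 constructs these estimates.

**Algorithm 1 (Recentering).**

1. With $P$ and $K$ fixed, repeat $\ell^6$ times: obtain an admissible estimate and set
$$
y\leftarrow y-h\tilde u,\qquad H\leftarrow(1-h)H+h\widetilde G .
$$
2. Replace $P$ by any matrix with $d(P,S(y)^{-1})\le\delta$.
3. Set $K\leftarrow H+c\,\mathcal G(P,P)$.

A state is *centered* if

$$
d(P,S^{-1})\le\delta,\qquad d(H,G)\le\tfrac18,\qquad K=H+c\,\mathcal G(P,P),\qquad \|\operatorname{grad}\Phi\|\le\eta.
$$

A *parameter move* keeps $(y,Q,P,K)$ fixed and does one of two things:

- it replaces $a$ by $a'$, where $\|a'-a\|_{K^{-1}}\le\eta$; or
- it multiplies $\gamma$, and therefore $H$, by a factor in $[1,\ 1+\eta/\sqrt{\gamma N}]$, keeping $\gamma\le N^{-1/2}$.

**Proposition 2 (Recentering).** *Starting from a centered state, a parameter move followed by Algorithm 1 produces a centered state. Every iterate in Step 1 is regular and has gradient norm at most $3\eta$.*

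The coefficient $c$ is what makes Step 2 harmless. The slack moves only $O(c^{-1/2})$ times as far as the iterate, so refreshing $P$ restores only a small fraction of the residual removed in Step 1.

### 3.2 Path following and primal output

Let $S_0=S(y_0)$, and initialize

$$
\begin{gathered}
y=y_0,\qquad P=S_0^{-1},\qquad H=\mathcal G(P,P),\qquad K=(1+c)H,\\
\gamma=1/N,\qquad a=a_0:=c\,\mathcal A(S_0^{-1}).
\end{gathered}
$$

Here $\operatorname{tr}\Theta=\gamma m\le1$, so $Z\preceq e^{1-\ell}I$. Hence $d(H,G)$ and the gradient norm are $O(e^{-\ell})$, and the state is centered.

**Algorithm 2 (Path following).** Put $\alpha_0=\eta/(\ell^5\sqrt n)$. Call Algorithm 1 after every parameter change below.

1. Raise $\gamma$ to $N^{-1/2}$ by the largest permitted moves.
2. Multiply $a$ by $1-\alpha_0$ until $a=ta_0$ with $t\le\eta/(2cn\kappa)$.
3. Replace $a$ by $t_0b$, where $t_0=\eta/(2\|b\|_{K^{-1}})$.
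4. Multiply $a$ by $1+\alpha_0$ until $a=tb$ with $t\ge8cn\,t_0/(\eta\varepsilon)$.

**Proposition 3 (Iteration bound and output).** *Given admissible estimates, all calls in Algorithm 2 return centered states. There are $\widetilde O(\sqrt n\log(\kappa/\varepsilon))$ calls. From the final state, a feasible $X$ with $\langle C,X\rangle-b^\top y\le\varepsilon\operatorname{wid}(b)$ can be computed in $\widetilde O(s^2+N^{\omega+o(1)})$ operations.*

*Proof.* By Proposition 2, it suffices for the first claim to check that every change is a parameter move.

Lemma 1 and $\sqrt N\le n$ give $\operatorname{tr}V\le2cn$. By Cauchy–Schwarz,

$$
|\operatorname{tr}(VD_u)|\le\sqrt{\operatorname{tr}V\,\operatorname{tr}(VD_u^2)}\lesssim\sqrt{c\ell n}\,\|u\|_K.
$$

Thus $\|a\|_{K^{-1}}\le\ell^5\sqrt n$ at a centered state, which justifies Steps 2 and 4.

If $\|u\|_K\le1$, then $\|D_u\|_F\le1$, so $y\pm u$ are feasible. It follows that $\|v\|_{K^{-1}}\le\operatorname{wid}(v)$ for every $v$. Also,

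$$
a_0^\top y=c\langle S_0^{-1},C-S(y)\rangle,
$$

so $\operatorname{wid}(a_0)\le cn\kappa$. Both objectives in Step 3 therefore have norm at most $\eta/2$, and $t_0\ge\eta/(2\operatorname{wid}(b))$.

Step 1 takes $\widetilde O(N^{1/4})$ moves, and $N^{1/4}\le\sqrt n$. The bound on the other moves follows from the value of $\alpha_0$.

For the output, use a Taylor polynomial to compute a symmetric $V'$ with $\|V'-V\|_F\le e^{-\ell}$. A Cholesky factor may replace $S^{1/2}$ here, since this only rotates the coordinates. Put

$$
X'=S^{-1/2}V'S^{-1/2},\qquad K'=\mathcal G(S^{-1},X'),\qquad u=K'^{-1}(a-\mathcal AX').
$$

We have $w^\top K'w=\operatorname{tr}(V'D_w^2)\gtrsim\|w\|_K^2$ and $\|a-\mathcal AX'\|_{K^{-1}}\le2\eta$. Hence $\|D_uV'^{1/2}\|_F=O(\eta)$. Since $V'\succeq I$, the matrix

$$
V^+=V'+\tfrac12(D_uV'+V'D_u)
$$

lies between $\frac12V'$ and $\frac32V'$. By construction, $X=t^{-1}S^{-1/2}V^+S^{-1/2}$ satisfies $\mathcal AX=b$. Its gap is

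$$
\langle X,S\rangle=\operatorname{tr}V^+/t\le4cn/t\le\varepsilon\operatorname{wid}(b).\qquad\blacksquare
$$

## 4 Thin-Product Implementation

Let $\mathrm{MM}(r)$ denote the cost of a matrix product with two dimensions $N$ and one dimension $r$. We use three standard facts.

- The function $\omega(x)$ is convex and does not depend on the order of the dimensions [18].
- Orthonormalizing $r\le N$ vectors has the same exponent as $\mathrm{MM}(r)$.
- A symmetric $r\times r$ matrix of norm at most $1$ can be diagonalized with backward error $e^{-O(\ell)}$ in $\widetilde O(r^{\omega+o(1)})$ operations [19].

Sparsity enters through the identities

$$
\mathcal G(P,Y)_{ij}=\operatorname{tr}(\bar A_i\bar P\bar A_j\bar Y),
\qquad
\Lambda(Q,P)=U\Bigl(\sum_{i,j}Q_{ij}\bar A_i\bar P\bar A_j\Bigr)U^\top,\tag{5}
$$

where $\bar P=U^\top PU$ and $\bar Y=U^\top YU$. Given $\bar P$, $\bar Y$ and $Q$, a loop over pairs of nonzeros computes $\mathcal G(P,Y)$ and the matrix in parentheses in $O(s^2+N^2)$ operations.

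### 4.1 Tracking inverse factors

**Lemma 2 (Factor tracking).** *Let $B_0,B_1,\dots$ be positive definite matrices of order at most $N$, possibly chosen adaptively. Suppose each can be applied to $r$ vectors in $O(\mathrm{MM}(r))$ operations. Suppose also that*

$$
B_j^{-1/2}(B_{j+1}-B_j)B_j^{-1/2}
$$

*has Frobenius norm at most $v$ and operator norm at most $\frac14$. Assume $v\ge1$, $\delta'\le\frac14$ and $v/\delta'\le\ell^{11}N^{1/4}$.*

*After one initial factorization, one can maintain square matrices $F_j$ with*

$$
d(F_jF_j^\top,B_j^{-1})\le\delta'
$$

*at amortized cost $\widetilde O(N^{\nu+o(1)})$. Each step fails with probability $O(e^{-\ell})$. The bound allows an additional $O(\mathrm{MM}(r))$ operations whenever $F_j$ receives a rank-$r$ update.*

We use the lemma twice, to maintain $F$ and $R$ with

$$
d(FF^\top,S^{-1})\le\delta,\qquad d(RR^\top,H^{-1})\le\tfrac14.\tag{6}
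$$

The slack moves by at most $1$ and is needed to accuracy about $N^{-1/4}$. The metric moves by about $N^{1/4}$ and is needed to constant accuracy. The two tasks therefore have the same cost.

Write $P'=FF^\top$. We also maintain $U^\top P'U$ and $U^\top P'CP'U$. A rank-$r$ update of $F$ changes each by a matrix of rank $O(r)$, computable in $O(\mathrm{MM}(r))$ operations. Step 2 of Algorithm 1 sets $P=P'$, which only requires copying $U^\top P'U$.

### 4.2 Estimating the gradient

**Algorithm 3 (Gradient estimate).** All Taylor polynomials below have degree $O(\ell)$, chosen to give error at most $e^{-2\ell}$.

1. Let $\pi$ be the Taylor polynomial of $x^{-1/2}$ at $1$. For $k=\lceil\ell^5/\delta^2\rceil$ independent standard Gaussian vectors $w_j$, set
$$
\xi_j=\sqrt\gamma\,R\,\pi(R^\top HR)\,w_j,\qquad \widetilde Q=\frac1k\sum_j\xi_j\xi_j^\top .
$$
2. Represent $\widetilde\Theta=F^\top\Lambda(\widetilde Q,P)F$ as a product, using (5). Let $\widetilde B$ be the Taylor approximation of $e^{-\ell/2}\exp(\widetilde\Theta/2)$. Neither matrix is formed.
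3. Draw a Gaussian matrix $\Omega$ with $\lceil C_1(\sqrt N+\ell)\rceil$ columns, where $C_1$ is a large absolute constant. Compute an orthonormal basis of the range of $\widetilde B\Omega$, and let $\Pi$ be the corresponding projector.
4. Define
$$
\widetilde Y=P+F\widetilde B\Pi\widetilde BF^\top,\qquad
\widetilde X=c(2P'-P'SP')+F\widetilde\Theta\widetilde B\Pi\widetilde BF^\top .
$$
5. Return $\widetilde G=\mathcal G(P,\widetilde Y)$ and a solution $\tilde u$ of $K\tilde u=\mathcal A\widetilde X-a$, accurate to relative error $e^{-\ell}$ in the $K$-norm.

In Step 5, $\mathcal A$ acts on the symmetric part of $\widetilde X$.

**Proposition 4 (Gradient estimate).** *At a regular state satisfying (6) and $\|\operatorname{grad}\Phi\|\le1$, Algorithm 3 returns an admissible estimate with probability $1-O(e^{-\ell})$. It uses $\widetilde O(s^2+\mathrm{MM}(\sqrt N))$ operations.*

### 4.3 Total cost

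*Proof of Theorem 1.* Run Algorithm 2 with the estimates of Algorithm 3. By Propositions 3 and 4, it remains to bound the cost of maintaining (6).

In each inner step, Proposition 2 gives $\|D_{h\tilde u}\|_F\le\frac14$. Lemma 2 therefore applies to $S$ with $v=1$ and $\delta'=\delta$.

Every change of $H$, including a move of $\gamma$, has relative operator norm $O(h)$ and relative Frobenius norm at most $\gamma^{-1/2}$. Divide it into $\lceil2\gamma^{-1/2}N^{-1/4}\rceil$ equal increments. Lemma 2 applies to these increments with $v=N^{1/4}$ and $\delta'=\frac14$.

When $\gamma=N^{-1/2}$, there are two increments per change. Before that, each doubling of $\gamma$ involves $\widetilde O(\sqrt{\gamma N})$ changes and hence $\widetilde O(N^{1/4})$ increments.

Initialization and output cost $\widetilde O(s^2+N^{\omega+o(1)})$, and $N^\omega\le\sqrt n\,N^\nu$. Every randomized call uses fresh samples and fails with conditional probability $O(e^{-\ell})$. A union bound completes the proof. ∎

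*Proof of Corollary 1.* Apply Theorem 1 to

$$
\max\ b^\top y-2\varrho z
\quad\text{s.t.}\quad
S(y)+zI\succeq0,\quad z\ge0,\quad \operatorname{tr}(S(y)+zI)+z\le6n\varrho .
$$

This problem has order $n+2$ and satisfies (2), with dimensions $O(N)$ and $s+O(N)$ nonzeros. At $(y,z)=(0,2\varrho)$ its slack is at least $\varrho I$, so $\kappa=6n$ is valid. If $p^\star$ is the original optimum, then

$$
b^\top y=p^\star-\langle S(y),X^\star\rangle,
$$

so the objective has width $O(n\varrho^2)$. We can thus obtain gap at most $\varepsilon$ within the stated cost.

Let $X_1\succeq0$ and $\mu\ge0$ be the returned multipliers of the first and last constraints. Then $X=X_1-\mu I$ satisfies $\mathcal AX=b$, and the gap condition reads

$$
\langle C,X\rangle+6n\varrho\mu-b^\top y+2\varrho z\le\varepsilon .
$$

On the other hand,

$$
\langle C,X\rangle=p^\star+\langle S(y^\star),X\rangle\ge p^\star-\varrho\mu,
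\qquad
b^\top y\le p^\star+\varrho z.
$$

These three inequalities give $\varrho(\mu+z)\le\varepsilon$ and place both objective values within $\varepsilon$ of $p^\star$. ∎

## 5 Conclusion

For SDPs with sparse or low-rank constraints and the stated bounds, an interior-point iteration does not require the cost of a dense factorization. Leverage weights of total mass $O(\sqrt N)$ stabilize the Newton metric while increasing the iteration bound only by logarithmic factors. The amortized linear-algebra exponent falls from $\omega$ to $\max\{\omega-\frac14,\omega(\frac12)\}$.

**Limitations.** The result counts real arithmetic operations and does not address bit complexity. The logarithmic factors are large, the memory requirement is quadratic in $N$, and we make no claim about practical speed. There is no gain over (1) when $s\ge N^{\omega/2}$ or if $\omega=2$. Other methods can be faster when $m$ is much smaller than $n$. We leave open whether Max-Cut can be solved in $n^{5/2+o(1)}$ operations.

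## Appendix A. Additional Proofs

### A.1 Curvature and sensitivity

*Proof of Proposition 1.* Regard $f=\operatorname{tr}Z+\operatorname{tr}(P\Lambda)$ as a function of three positive definite matrices $(S,Q,P)$. Let $\mathcal J[\alpha,\Gamma,\Delta]$ be its second derivative at $\tau=0$ along

$$
S^{1/2}e^{-\tau\alpha}S^{1/2},\qquad Q^{1/2}e^{\tau\Gamma}Q^{1/2},\qquad P^{1/2}e^{\tau\Delta}P^{1/2}.
$$

This is a quadratic form in the symmetric matrices $(\alpha,\Gamma,\Delta)$. Put

$$
M=S^{-1/2}[A_1\ \cdots\ A_m](Q^{1/2}\otimes P^{1/2}),\qquad \beta=\Gamma\otimes I+I\otimes\Delta .
$$

Then $\Theta=MM^\top$. Along the curve, $\Theta$ is orthogonally similar to $\Theta_\tau=M_\tau M_\tau^\top$, where

$$
M_\tau=e^{\tau\alpha/2}Me^{\tau\beta/2}.
$$

*Convexity.* The map $\tau\mapsto M_\tau$ is entire, and its Schatten norms depend only on $\operatorname{Re}\tau$. By the three-lines theorem, each $\operatorname{tr}\Theta_\tau^j$ is log-convex for real $\tau$. Summing the exponential series shows that $\operatorname{tr}Z$ is convex. The term $\operatorname{tr}(P\Lambda)$ equals

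$$
\|e^{\tau\Delta/2}P^{1/2}S^{1/2}Me^{\tau\beta/2}\|_F^2
$$

and is convex for the same reason. Hence $\mathcal J\succeq0$, and $\sqrt{\mathcal J}$ is a seminorm.

*Separate directions.* The logarithmic mean is at most the arithmetic mean. Therefore the second derivative of $\Theta\mapsto\operatorname{tr}e^{\Theta-\ell I}$ in a direction $\dot\Theta$ lies in $[0,\operatorname{tr}(Z\dot\Theta^2)]$. Also, $(M\beta M^\top)^2\preceq2\ell M\beta^2M^\top$. Consequently,

$$
\operatorname{tr}(ZM\beta^2M^\top)
\le\frac{d^2}{d\tau^2}\Big|_{0}\operatorname{tr}\exp(Me^{\tau\beta}M^\top-\ell I)
\le3\ell\operatorname{tr}(ZM\beta^2M^\top).\tag{7}
$$

This holds for every factorization $\Theta=MM^\top$.

When only $S$ moves, $\Theta_\tau$ has the same spectrum as $\Theta^{1/2}e^{\tau\alpha}\Theta^{1/2}$. Thus (7) gives

$$
\mathcal J[\alpha,0,0]\le3\ell\operatorname{tr}(\Theta Z\alpha^2).\tag{8}
$$

When only $Q$ moves, the left side of (7) and the second derivative of $\operatorname{tr}(P\Lambda)$ sum to $\operatorname{tr}(Q^{1/2}\Gamma^2Q^{1/2}G)\asymp\gamma\|\Gamma\|_F^2$. Thus

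$$
\gamma\|\Gamma\|_F^2\lesssim\mathcal J[0,\Gamma,0]\lesssim\ell\gamma\|\Gamma\|_F^2.\tag{9}
$$

When only $P$ moves, the left side of (7) is $\operatorname{tr}(T\Delta^2)\lesssim|\Delta|^2$, by Lemma 1. Set $L_j=\sum_i(Q^{1/2})_{ij}P^{1/2}A_iP^{1/2}$. The second derivative of $\operatorname{tr}(P\Lambda)$ is

$$
\sum_j\|\Delta L_j+L_j\Delta\|_F^2\le4\operatorname{tr}(P^{1/2}\Lambda P^{1/2}\Delta^2).
$$

The matrix $P^{1/2}\Lambda P^{1/2}$ has norm $O(\ell)$ and trace $O(\sqrt N)$. Hence

$$
\mathcal J[0,0,\Delta]\lesssim\ell|\Delta|^2.\tag{10}
$$

*Part 1.* Write $D=D_u$. Then $S(y+\tau u)=S^{1/2}(I-\tau D)S^{1/2}$, and

$$
-\log(I-\tau D)=\tau D+\tfrac12\tau^2D^2+O(\tau^3).
$$

The derivative of $f-c\log\det S$ in direction $\alpha$ is $\operatorname{tr}(V\alpha)$, and $\log\det Q$ is affine along geodesics. Therefore

$$
\operatorname{Hess}\Phi[\sigma,\sigma]=\mathcal J[D,\Gamma,0]+\operatorname{tr}(VD^2).
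$$

The upper bound follows from (8), (9) and Lemma 1. For the lower bound, $\|u\|_K^2\lesssim\operatorname{tr}(VD^2)$, while

$$
\gamma\|\Gamma\|_F^2\lesssim2\mathcal J[D,\Gamma,0]+2\mathcal J[D,0,0]\lesssim\ell\operatorname{Hess}\Phi[\sigma,\sigma].
$$

*Part 2.* The mixed derivative is the bilinear form of $\mathcal J$ evaluated at $(D,\Gamma,0)$ and $(0,0,\Delta)$. By Cauchy–Schwarz, part 1 and (10), it is $O(\ell^{3/2}\|\sigma\|\,|\Delta|)$.

*Part 3.* Along the curve with $\alpha=D$, the second summand of $Y$ is

$$
S^{-1/2}e^{\tau D/2}Z_\tau e^{\tau D/2}S^{-1/2},\qquad Z_\tau=e^{\Theta_\tau-\ell I}.
$$

The matrix $S^{1/2}YS^{1/2}$ is within a constant factor of $W=I+Z$. We have

$$
\|W^{-1/2}DZW^{-1/2}\|\le\|DZ^{1/2}\|_F\lesssim\|\sigma\|.
$$

In an eigenbasis of $\Theta$, with eigenvalues $z_i$ of $Z$, the entries satisfy $|\dot Z_{ij}|\le\max\{z_i,z_j\}|\dot\Theta_{ij}|$. Hence

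$$
\|W^{-1/2}\dot ZW^{-1/2}\|_F\le\sqrt2\,\|\dot\Theta Z^{1/2}\|_F.
$$

Since $\dot\Theta=\frac12(D\Theta+\Theta D)+M\beta M^\top$,

$$
\|\dot\Theta Z^{1/2}\|_F\le2\ell\|DZ^{1/2}\|_F+\sqrt{2\ell}\,\|\beta M^\top Z^{1/2}\|_F\lesssim\ell(\|\sigma\|+|\Delta|).
$$

The last step uses the bounds above on the left side of (7).

The relative speed of $P$ is $\|\Delta\|\le|\Delta|$, so that of $Y$ is $O(\ell(\|\sigma\|+|\Delta|))$. Bilinearity and monotonicity of $\mathcal G$ give the same bound for $G$. ∎

### A.2 Recentering

*Proof of Proposition 2.* A move of $a$ adds at most $\eta$ to the gradient norm. The $Q$-component of that norm is

$$
\|Q^{1/2}GQ^{1/2}-\gamma I\|_F/\sqrt\gamma,
$$

so a move from $\gamma$ to $\gamma'$ adds at most $(\gamma'-\gamma)\sqrt{m/\gamma}\le\eta$. Step 1 therefore starts with gradient norm $r_0\le2\eta$ and $d(H,G_0)\le\frac17$, where $G_0$ is the initial value of $G$.

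Join successive iterates by geodesics, and first suppose that these consist of regular states. A step has tangent vector

$$
\sigma=\bigl(-h\tilde u,\ -\log(I+h\widetilde E)\bigr).
$$

Let $r_j$ be the current gradient norm. Since $\|\widetilde E\|=O(1)$, condition (4) gives

$$
\|\sigma+h\operatorname{grad}\Phi\|\lesssim h(\ell^{-8}+hr_j).
$$

After parallel transport, the next gradient is $\operatorname{grad}\Phi+\overline{\mathcal H}\sigma$, where $\overline{\mathcal H}$ is the averaged transported Hessian. This operator is self-adjoint. By Proposition 1, its spectrum lies in $[\chi/\ell,\ O(\ell^2)]$ for an absolute $\chi>0$. Thus

$$
r_{j+1}\le\Bigl(1-\frac{\chi h}{\ell}\Bigr)r_j+O(h\ell^2)(\ell^{-8}+hr_j)
\le\Bigl(1-\frac{\chi h}{2\ell}\Bigr)r_j+O(h\ell^{-6}).
$$

It follows that $r_j\le3\eta$ throughout, and that the final gradient norm is $O(\eta/\ell)$. The total path length is $O(\ell^6h\eta)=O(\ell^2\eta)$.

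We now verify regularity. Up to any first point at which one of its inequalities becomes an equality, the length bound is valid and has three consequences.

- By Lemma 1, $\int\|D_{\dot y}\|_F=O(c^{-1/2}\ell^2\eta)=O(\eta/\ell^2)$. Hence $d(P,S^{-1})<\frac12$.
- By Proposition 1, $d(G,G_0)=O(\ell^3\eta)=O(1/\ell)$. By (4), the same holds for every $\widetilde G$.
- Each iterate $H$ is a convex combination of its initial value and the matrices $\widetilde G$. Each geodesic moves it by $O(h)$ in the metric $d$. Hence $d(H,G_0)\le\frac16$.

The last two bounds give $d(H,G)<\frac12$ and $d(K,H+c\,\mathcal G(P,P))\le\frac18+\frac16$. No such first point exists.

At the end of Step 1, the initial $H$ has weight $(1-h)^{\ell^6}\le e^{-\ell^2}$. Therefore $d(H,G)=O(1/\ell)$.

For Step 2, connect the old and new values of $P$ by three geodesics:

$$
P_{\rm old}\ \longrightarrow\ S_{\rm old}^{-1}\ \longrightarrow\ S_{\rm new}^{-1}\ \longrightarrow\ P_{\rm new}.
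$$

The first and last have $|\Delta|\le N^{1/4}\delta=\ell^{-11}$. The middle one has $\|\Delta\|_F=O(\eta/\ell^2)$, because it is no longer than the path traced by $S$.

By Proposition 1, $G$ moves by $O(\eta/\ell)$ in the metric $d$, so the same continuity argument preserves regularity. The gradient changes by

$$
O(\ell^{3/2}\cdot\eta/\ell^2)=O(\eta/\sqrt\ell).
$$

Step 3 changes its norm by a constant factor. For large $C_0$, the resulting state is centered. ∎

### A.3 Factor tracking

*Proof of Lemma 2.* Start with an exact factor. Put

$$
i_*=\lceil\tfrac14\log_2N\rceil,\qquad \theta_i=\frac{\delta'}2-\frac{i\delta'}{4i_*}\quad(0\le i\le i_*).
$$

At time $j$, let $i\le i_*$ be maximal with $2^i\mid j$, and let $L=F^\top B_jF-I$. The ideal update is

$$
F\leftarrow F\varphi(L),\qquad \varphi(x)=\sqrt{\frac{1+\operatorname{clip}(x)}{1+x}},
$$

where $\operatorname{clip}$ truncates to $[-\theta_i,\theta_i]$. It replaces $L$ by $\operatorname{clip}(L)$. We compute $\varphi(L)$ to Frobenius error $O(e^{-\ell})$, which preserves the required accuracy. The next change of $B_j$ moves $L$ by at most $\frac32v$ in Frobenius norm and leaves $\|L\|\le\frac12$.

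For $i=i_*$, use a full eigendecomposition.

For $i<i_*$, the time $j-2^i$ is divisible by $2^{i+1}$, so the threshold then was at most $\theta_{i+1}$. Consider the Frobenius distance from $L$ to the operator-norm ball of radius $\theta_{i+1}$. This distance is 1-Lipschitz and does not increase under clipping. Including numerical errors, it is now at most $2^{i+1}v$. Hence at most

$$
r=\lceil(16i_*2^iv/\delta')^2\rceil=\widetilde O(4^i\sqrt N)
$$

eigenvalues of $L$ exceed $\theta'=(\theta_i+\theta_{i+1})/2$ in modulus. If $r$ is at least the order of $L$, again use a full eigendecomposition.

Otherwise, take a Gaussian matrix $\Omega$ with $r$ columns, and let $\Pi$ project onto the range of $L^q\Omega$. Let $W$ contain the $r$ eigenvectors of largest modulus. The matrix $W^\top\Omega$ is square Gaussian, so with probability $1-O(e^{-\ell})$,

$$
\|\Omega\|\,\|(W^\top\Omega)^{-1}\|\le e^{3\ell}.
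$$

If $Lw=\lambda w$ with $\|w\|=1$ and $|\lambda|>\theta_i$, then

$$
\bigl\|\lambda^{-q}L^q\Omega(W^\top\Omega)^{-1}W^\top w-w\bigr\|\le(\theta'/\theta_i)^qe^{3\ell}.
$$

Since $\theta'/\theta_i\le1-1/(4i_*)$, this is at most $e^{-3\ell}$ for some $q=O(\ell^2)$.

Thus $\Pi$ is within $e^{-2\ell}$, in Frobenius norm, of a projector $\Pi'$ whose range contains all these eigenvectors. On their orthogonal complement, $\Pi'L\Pi'$ has norm at most $\theta_i$. Hence $\varphi(\Pi'L\Pi')=\varphi(L)$.

The function $\varphi$ is $O(1)$-Lipschitz on $[-\frac12,\frac12]$, and so is its extension to symmetric matrices in Frobenius norm. We may therefore use $\varphi(\Pi L\Pi)$. This is a rank-$r$ update of the identity, obtained from $\widetilde O(1)$ products of width $r$ and one $r\times r$ eigendecomposition.

Level $i$ occurs at most once every $2^i$ steps. Writing $2^i=N^x$, its amortized exponent is $\omega(\frac12+2x)-x$. This is convex on $[0,\frac14]$, so it is at most its larger endpoint value, which is $\nu$. ∎

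### A.4 Gradient estimation

*Proof of Proposition 4.* We use three published estimates.

- For symmetric $n\times n$ matrices $L_i$ and independent standard Gaussians $w_i$ [20, Theorem 4.1],
$$
\Pr\Bigl\{\Bigl\|\sum_iw_iL_i\Bigr\|\ge t\Bigr\}\le2n\exp\Bigl(-\frac{t^2}{2\|\sum_iL_i^2\|}\Bigr).
$$
- A sum of $k$ independent centered symmetric matrices, each of norm at most $\beta$, has norm at least $t$ with probability at most $2n\exp(-t^2/(8k\beta^2))$ [20, Theorem 1.3].
- A Gaussian range finder with $2r+O(\ell)$ columns attains a constant multiple of the best rank-$r$ Frobenius error with probability $1-O(e^{-\ell})$ [21, Theorem 10.7].

*Leverage.* By (6), the covariance of $\xi_j$ is within $O(e^{-2\ell})$ of $Q$ in the metric $d$. By regularity, $\mathbb E D_{\xi_j}^2\preceq O(1)\Theta\preceq O(\ell)I$. The first estimate shows that each matrix

$$
S^{-1/2}(\mathcal A^*\xi_j)P(\mathcal A^*\xi_j)S^{-1/2}
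$$

has norm $O(\ell^2)$, except with probability $e^{-4\ell}$. Truncating at this bound changes its mean by $O(e^{-\ell})$. The second estimate and a union bound over the $k$ samples now give

$$
\|S^{-1/2}\Lambda(\widetilde Q,P)S^{-1/2}-\Theta\|\lesssim\ell^2\sqrt{\ell/k}+e^{-\ell}\lesssim\delta .
$$

Write $S^{1/2}F=(I+\Xi)O$, with $O$ orthogonal and $\|\Xi\|\le\delta$. The output distribution of Algorithm 3 does not depend on $O$, so take $O=I$. Then

$$
\|\widetilde\Theta-\Theta\|=O(\ell\delta).
$$

*Weights.* Let $B=Z^{1/2}$, so that $\|B\|_F=O(N^{1/4})$. For symmetric $L,L'$, Duhamel's formula and Hölder's inequality give

$$
\|e^L-e^{L'}\|_F\le\|L-L'\|\max\{\|e^L\|_F,\|e^{L'}\|_F\}.
$$

Therefore $\|\widetilde B-B\|_F=O(\ell\delta N^{1/4})=O(\ell^{-10})$.

Only $O(\sqrt N)$ eigenvalues of $\Theta$ exceed $1$. Thus $B$ is within $e^{-\ell/3}$, in Frobenius norm, of a matrix of rank $O(\sqrt N)$. The range-finder estimate gives $\|\widetilde B\Pi-B\|_F=O(\ell^{-10})$. Set

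$$
B_1=(I+\Xi)\widetilde B\Pi,\qquad B_2=(I+\Xi)\widetilde\Theta\widetilde B\Pi.
$$

Then

$$
\|B_1-B\|_F=O(\ell^{-10}),\qquad \|B_2-\Theta B\|_F=O(\ell^{-9}).\tag{11}
$$

*The $y$-component.* Direct expansion gives

$$
S^{1/2}\widetilde XS^{1/2}-V=-c\,(I-S^{1/2}P'S^{1/2})^2+(B_2B_1^\top-\Theta B^2).
$$

Pair this with $D_u$, where $\|u\|_K\le1$. By Lemma 1,

$$
\|D_u\|_F=O(c^{-1/2}),\qquad \|D_uB\|_F=O(1),\qquad \|D_u\Theta B\|_F=O(\ell).
$$

The first term contributes $O(\sqrt{cn}\,\delta^2)=O(\ell^{-18})$. The second equals

$$
(B_2-\Theta B)B+\Theta B(B_1-B)^\top+(B_2-\Theta B)(B_1-B)^\top
$$

and contributes $O(\ell^{-9})$ by (11). Hence $\|\tilde u-K^{-1}g\|_K=O(\ell^{-9})$.

*The $Q$-component.* For an $n\times n$ matrix $W$, define the linear map

$$
\Psi_W(x)=P^{1/2}\,\mathcal A^*(H^{-1/2}x)\,S^{-1/2}W,
$$

with the Frobenius norm on its range. Then

$$
\widetilde E-E=\Psi_{B_1}^*\Psi_{B_1}-\Psi_B^*\Psi_B.
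$$

Regularity gives $\|\Psi_B\|=O(1)$ and $\|\Psi_W\|\lesssim\|W\|$. Moreover, the Hilbert–Schmidt norm satisfies

$$
\gamma\|\Psi_W\|_{\rm HS}^2=\operatorname{tr}(W^\top\Theta W)\le2\ell\|W\|_F^2 .
$$

Taking $W=B_1-B$ yields $\|\widetilde E-E\|=O(\ell^{-10})$ and $\sqrt\gamma\|\widetilde E-E\|_F=O(\ell^{-19/2})$. This proves (4).

*Cost.* The sampling and the low-rank terms use $\widetilde O(1)$ products of width $\widetilde O(\sqrt N)$ and $O(1)$ evaluations of (5). For the remaining term,

$$
\mathcal A(2P'-P'SP')=2\mathcal A(P')-\mathcal A(P'CP')+\mathcal G(P',P')y,
$$

which costs $O(s^2+N^2)$ using the maintained matrices. Finally, $e^{-1}H\preceq K\preceq O(c)H$. Richardson iteration preconditioned by $RR^\top$ therefore completes Step 5 in $O(c\ell N^2)$ operations. ∎
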